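# PREDICTING A SEQUENCE WITH A DIE

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

An infinite sequence of 0's and 1's is fixed in advance and shown to a predictor one term at a time. He must eventually stop, and he may use chance to decide when. He loses if the next two terms are 1,0, and wins in every other case. How large a probability of winning can he guarantee against all sequences? Blackwell [1] proved that he can guarantee $p$ if and only if $p<3/4$, and gave an explicit method for each such $p$. He also proved that no optimal method exists when 1,0 is replaced by any word containing both digits. This paper gives short, self-contained proofs of both results.

Blackwell's predictor waits for a run of 1's of random length, and draws a new length after each 0. We keep this scheme, and his reduction of the problem to a single run. The difficulty lies in the distribution of the length. Blackwell obtains it by solving a second-order recurrence in trigonometric functions, cutting the solution off where it ceases to increase, and checking the end condition separately. We use the experiment of the classical birthday problem instead: *roll a die until a face repeats, and count the faces that have not appeared.* The conditional probability of losing is then the probability that one roll shows a new face and the next an old one. For a die with many faces this is at most slightly more than $1/4$, and no equation has to be solved.

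Blackwell's proof of nonexistence goes through the opposing player, who chooses the sequence. It obtains an optimal strategy for that player from the minimax theorems of Wald and Karlin for infinite games, and relies on the behavior of that strategy under conditioning. Our proof, an induction on the length of an initial run of 1's, involves only the predictor and uses no minimax theorem.

The number $3/4$ has been derived in other ways. An argument of Milnor, reported in [1], ends as ours does with the maximum of $g(1-g)$, but it rests on the same minimax and conditioning theorems and produces no method. Ling [5] obtains the number from a formula for all games whose payoff depends on the predictor's action and two unobserved terms. For the related bomber-battleship game, in which the bomber likewise has no optimal strategy, see Isaacs and Karlin [4], Isaacs [3], and Ferguson [2]. To my knowledge, the use of the die and the induction are new.

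The main proofs occupy Sections III and IV. Section V, on which they do not depend, recovers Blackwell's theorem that the sequence chooser has a stationary optimal strategy.

## II. STOP RULES AND METHODS

A *word* is a finite, possibly empty, string of 0's and 1's, and $1^n$ is the word of $n$ 1's. As in [1], a *stop rule* is a finite set $F$ of words such that every infinite sequence $x$ begins with exactly one of them; the predictor stops on completing that word. A *method* $Q$ is a probability distribution on the countable set of stop rules.

Fix a word $\delta$ of length $k\ge1$. Let $M(x,Q)$ be the probability that the predictor loses, that is, that the unobserved part of $x$ begins with $\delta$. Put

$$v=\inf_Q\,\sup_x M(x,Q),$$

and call $Q$ *optimal* if $M(x,Q)\le v$ for every $x$.

We need one preliminary fact, the coin-tossing bound of [1]. If $x$ is produced by a fair coin, the unobserved terms are again fair tosses, whichever stop rule is used. Thus $M(x,Q)$ has mean $2^{-k}$ for every $Q$, and

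$$v\ge 2^{-k}>0. \tag{1}$$

## III. A DIE FOR THE GAME (1,0)

Take a fair die with $N$ faces. The method $D_N$ proceeds in rounds, each with fresh rolls.

> Roll the die until some face appears for the second time, and let $K$ be the number of faces that have not appeared. Then observe up to $K$ further terms. As soon as a 0 is seen, begin a new round. If all $K$ terms are 1's, stop. (If $K=0$, stop at once.)

This is a method in the sense of Section II. Indeed $K=0$ has positive probability, so if the successive values of $K$ are drawn in advance up to the first zero, the list is finite with probability one. Each such list determines a stop rule, which observes at most as many terms as the sum of the list.

**Theorem 1.** *For $\delta=(1,0)$, every $N\ge1$, and every sequence $x$,*

$$M(x,D_N)\le w,\qquad\text{where } w=\frac14\Big(1+\frac1N\Big)^2 .$$

*Proof:* The $i$-th round, if it is reached, begins just after the $(i-1)$-st 0 of $x$ (at the start of $x$ if $i=1$). Let $a$, with $0\le a\le\infty$, be the number of consecutive 1's in $x$ from that point. The predictor stops in this round exactly when $K\le a$. He stops and loses exactly when $K=a-1$. We claim that

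$$\Pr(K=a-1)\le w\Pr(K\le a). \tag{2}$$

The left side is zero unless $1\le a\le N$. In that case, $K\le a$ says that the first $N-a$ rolls are all different. Given this, $K=a-1$ says that the next roll shows one of the $a$ new faces, and the roll after it shows one of the $N-a+1$ faces seen by then. Hence

$$\Pr(K=a-1\mid K\le a)=\frac aN\cdot\frac{N-a+1}{N}\le w,$$

because the two factors have sum $1+1/N$. This proves (2).

Now multiply (2) by the probability of reaching round $i$, an event which depends only on earlier rolls, and sum over the rounds that can be reached. The left sides add up to $M(x,D_N)$, and the right sides to $w$. ∎

The problem places no limit on waiting time, and the die is not economical in this respect. Against $0,0,0,\ldots$ it takes $N^N/N!$ rounds on average. For $N=66$, which gives $w<.2577$, this is about $2\cdot10^{27}$, whereas Blackwell reports about 53000 for his distribution.

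## IV. NO METHOD IS OPTIMAL

Every method does well on sequences that begin with a long enough run of 1's. We show that, for optimal methods, the run required could always be shortened by one.

**Theorem 2.** *If $\delta$ contains both digits, there is no optimal method.*

*Proof:* By symmetry, let $\delta$ begin with 1. Call an integer $n\ge0$ *slack* if there are an optimal $Q$ and a number $c>0$ such that $M(x,Q)\le v-c$ for every $x$ beginning with $1^n$. By the definition of $v$, the integer 0 is not slack.

Suppose that an optimal method exists. Since $v>0$, we can choose $m$ so that this method observes more than $m$ terms of $1,1,1,\ldots$ with probability at most $v/2$. On a sequence beginning with $1^{m+k}$, any stop after at most $m$ terms is followed by $1^k\ne\delta$, so the probability of losing is at most $v/2$. Thus $m+k$ is slack.

Now let $n+1$ be slack, with method $Q$ and constant $c$; note that $c\le v\le 1$. Let $R$ be the following method: observe $n$ terms, stop if they are all 1's, and otherwise apply $Q$ to the rest of the sequence. Put $\eta=c/2$ and $Q'=(1-\eta)Q+\eta R$. The probabilities of losing have these upper bounds.

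| $x$ begins with | $Q$ | $R$ | $Q'$ |
|---|---|---|---|
| $1^n1$ | $v-c$ | $1$ | $v-\eta$ |
| $1^n0$ | $v$ | $0$ | $v-\eta v$ |
| neither | $v$ | $v$ | $v$ |

The last column shows that $Q'$ is optimal and that $n$ is slack. Descending from $m+k$, we find that 0 is slack, a contradiction. ∎

**Corollary.** *In the game $(1,0)$, a method that wins with probability at least $p$ against every sequence exists if and only if $p<3/4$. For such $p$, the method $D_N$ serves whenever $N\ge 1/(\tfrac34-p)$.*

*Proof:* In Theorem 1 we have $w\le \frac14+\frac1N$, which gives the second assertion. Together with (1) it gives $v=1/4$. A method guaranteeing $3/4$ or more would therefore be optimal, contrary to Theorem 2. ∎

## V. THE SEQUENCE CHOOSER

In the general prediction game of [1], the predictor takes one of finitely many actions on stopping. He pays the chooser an amount determined by that action and the first $k$ unobserved terms, where $k$ is fixed. A pure strategy $y$ is now a stop rule with an action attached to each of its words, and $Q$ is a distribution on pure strategies. Let $M$ denote the expected payment, and define $v$ as before. For a probability distribution $P$ on sequences, let $TP$ be the distribution obtained by deleting the first term; $P$ is *stationary* if $TP=P$.

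The proof below combines a standard truncation with Blackwell's averaging of shifts. It needs only von Neumann's theorem [6] that in a finite two-person zero-sum game, the maximin and the minimax over mixed strategies are attained and equal.

**Theorem 3.** *In every such game there is a stationary $P$ with $M(P,Q)\ge v$ for all $Q$. In particular, the game has value $v$.*

*Proof:* Allow the predictor at most $2n$ observations. Only $2n+k$ terms then matter, so the game is finite, and its minimax is at least $v$. Hence some distribution $P_n$ satisfies $M(P_n,y)\ge v$ for every $y$ using at most $2n$ observations.

If $y$ uses at most $n$ observations and $0\le i<n$, then "ignore $i$ terms and then play $y$" is one of these strategies, so $M(T^iP_n,y)\ge v$. The same inequality therefore holds for

$$\bar P_n=(P_n+TP_n+\cdots+T^{n-1}P_n)/n .$$

Choose a subsequence along which the $\bar P_n$-probability of each initial word converges. The limits are consistent, so they define a distribution $P$. It is stationary because $T\bar P_n-\bar P_n=(T^nP_n-P_n)/n$. For fixed $y$, the payment $M(\cdot,y)$ is a linear combination of finitely many word probabilities, so $M(P,y)\ge v$. Averaging over $y$ gives $M(P,Q)\ge v$. ∎

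## REFERENCES

[1] David Blackwell, *The Prediction of Sequences*, The RAND Corporation, Research Memorandum RM-1570, 1955.

[2] Thomas S. Ferguson, "On Discrete Evasion Games with a Two-Move Information Lag," *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1, University of California Press, 1967.

[3] Rufus Isaacs, *A Game of Aiming and Evasion: General Discussion and the Marksman's Strategies*, The RAND Corporation, Research Memorandum RM-1385, 1954.

[4] Rufus Isaacs and Samuel Karlin, *A Game of Aiming and Evasion*, The RAND Corporation, Research Memorandum RM-1316, 1954.

[5] Kang Ling, "On Two-Move Prediction Games," *Annals of Statistics* 2 (1974), 988–999.

[6] John von Neumann, "Zur Theorie der Gesellschaftsspiele," *Mathematische Annalen* 100 (1928), 295–320.
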